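# The Price of Symmetry in PCA Nets: A Tight Inverse-Cube Law for Smooth Single-Rate Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Xu (1993) gave two ways of turning a principal subspace net into a true Principal Component Analysis (PCA) net: unequal amplifying factors, or identical sigmoid units. We determine how far learning with identical units can be improved when the two leading eigenvalues have a small relative gap δ. We consider all smooth on-line rules that favour no input basis and are unchanged by permuting the units or reversing their signs. We assume that at δ = 0 the rule settles, exponentially except for rotation, on a state giving the two tied units orthogonal weights of equal length. On an explicit family of bounded inputs, every such rule needs Ω(δ⁻³) samples, for every deterministic schedule of learning rates at most (log δ)⁻². A one-coefficient change of the Oja subspace rule attains O(δ⁻³) from its basin of attraction, so the exponent is exact. Under the same assumptions, Xu's sigmoid rules need Ω(δ⁻⁴) samples on inputs that fill a disc in the leading plane. His Oja rule with amplifying factors attains the statistical limit O(δ⁻²) from its basin.*

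**Keywords**—Self-organization, PCA nets, LMSER, Symmetry breaking, Sample complexity, Lower bounds.

## 1. INTRODUCTION

A linear unit trained by a constrained Hebbian rule finds the first principal component of its input (Oja, 1982). With several units, the subspace rule (Oja, 1989) and the linear Least Mean Square Error Reconstruction (LMSER) rule (Xu, 1993) find only some basis of the principal subspace. The individual components are usually obtained by making the units different, through a hierarchy (Sanger, 1989) or through unequal constants (Brockett, 1991; Oja, Ogawa, & Wangviwattana, 1992; Xu, 1993). Xu asked whether all such external asymmetry can be avoided, and reported experiments in which a common sigmoid was enough. Symmetric nets have also been built from lateral connections (Leen, 1991) and from quartic objectives (Möller, 2020a). Nonlinear variants are now known to be closely related to independent component analysis (Oja, 1997; Kanavati & Katsnith, 2026).

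Much less is known about the cost of symmetry. First, the sharp results on on-line PCA give a sample size of order $\delta^{-2}$ for one component or for a subspace (Jain et al., 2016; Allen-Zhu & Li, 2017). They do not address how identical units divide a subspace among themselves. Second, the evidence on slow symmetry breaking concerns particular rules. Möller (2020b) observed that his symmetric rules slow down at close eigenvalues, and modified them to reduce the effect. Li and Feng (2026) proved a contraction rate quadratic in the gap for a symmetric double-bracket iteration. Bao et al. (2020) proved lower bounds on the Hessian condition numbers of two asymmetric autoencoder objectives. We know of no earlier sample bound beyond the statistical $\delta^{-2}$ that holds for a whole class of symmetric PCA rules.

In Section 2 we prove such a bound. The class consists of smooth, isotropic, symmetric rules with one deterministic learning-rate schedule, started in the basin of a regular balanced state. These terms are defined in Section 2.1. For rates at most $(\log\delta)^{-2}$, the mean alignment with the two leading axes after $N$ samples is at most $C\delta^2N^{2/3}+o(1)$. Hence $\Omega(\delta^{-3})$ samples are necessary.

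The exponent has a simple heuristic explanation. Identical units cannot tell which of two axes ought to be the larger, so they respond to $\delta^2$ rather than to $\delta$. At rate $\eta$ they need $1/(\eta\delta^2)$ samples to turn. They can also combine only about $1/\eta$ consecutive samples when measuring $\delta^2$, so they need $\eta/\delta^4$ samples to detect it. The two requirements meet at $\eta=\delta$.

In Section 3.1 we raise the lower bound to $\Omega(\delta^{-4})$ for rules that rotate the units in response to a single sample. On inputs filling a disc, these include Xu's sigmoid LMSER and sigmoid Oja rules. In Section 3.2 we show that his Oja rule with amplifying factors needs only $O(\delta^{-2})$ samples. In Section 3.3 we give a symmetric rule that needs only $O(\delta^{-3})$. Both upper bounds are for fixed accuracy and initial weights in the basin. All dimensions are fixed as $\delta\to0$.

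Several of our tools are classical. We use the asymptotic phase (Guckenheimer, 1975), as in the study of stochastic motion along manifolds of equilibria (Katzenberger, 1991; Li, Wang, & Arora, 2022). We also use orthogonal expansions in the samples (Hoeffding, 1948) and perturbed test functions (Kushner & Yin, 2003). The vanishing of a first-order signal plays a role similar to the information exponent of Ben Arous, Gheissari, and Jagannath (2021). The new step combines Bessel's inequality with the short memory that symmetry forces on the net.

## 2. A LOWER BOUND FOR NETS OF IDENTICAL UNITS

### 2.1. The Rules, the Inputs, and the Main Theorem

Let $n_0\ge n_1\ge2$, and let $W$ be the $n_1\times n_0$ weight matrix, with rows $w_i$. Given independent samples $\xi_1,\xi_2,\dots$, a rule updates the weights by

$$W_t=W_{t-1}+\eta_tF(W_{t-1},\xi_t).\tag{1}$$

The rates $\eta_t>0$ are deterministic, but may depend on $\delta$ and $N$. Put $\tau_t=\eta_1+\dots+\eta_t$ and $\bar\eta=\max_t\eta_t$.

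Throughout, $F$ is $C^\infty$ and *isotropic*: $F(WO^T,Ox)=F(W,x)O^T$ for every orthogonal $O$. We call it *symmetric* if $F(PW,x)=PF(W,x)$ for every signed permutation matrix $P$.

Let $R_\varphi$ be the rotation by $\varphi$ of the plane spanned by $e_1,e_2$. Fix a distribution $\mu_0$ with bounded support and zero mean that is invariant under all $R_\varphi$. Assume that $(x_1,x_2)\neq0$ almost surely, and that the covariance is

$$\Sigma_0=\operatorname{diag}[\lambda,\lambda,\lambda_3,\dots,\lambda_{n_0}],\qquad \lambda>\lambda_3>\dots>\lambda_{n_0}>0.$$

Write $E_0$ for expectation when the inputs have law $\mu_0$. For $0<\delta<1$ define

$$d\mu_{\delta,\alpha}=(1+\delta q)\,d\mu_0,\qquad q(x)=\operatorname{Re}\big(e^{-2i\alpha}\chi(x)\big),\qquad \chi(x)=e^{2i\arg(x_1+ix_2)}.\tag{2}$$

This distribution has zero mean and covariance $\Sigma_0+\delta\Sigma_1$, where $\Sigma_1$ is zero except for the leading block

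$$\frac\lambda2\begin{pmatrix}\cos2\alpha&\sin2\alpha\\ \sin2\alpha&-\cos2\alpha\end{pmatrix}.$$

For small $\delta$ the two leading eigenvalues are $\lambda(1\pm\delta/2)$, with axes at the angles $\alpha$ and $\alpha+\pi/2$. The unknown angle $\alpha$ is uniformly distributed.

Let $f_0(W)=E_0F(W,x)$, and call $dW/d\tau=f_0(W)$ the *mean flow*. We need three further terms.

- A *balanced state* is a zero $W_*$ of $f_0$ with $w_1=re_1$ and $w_2=re_2$ for some $r>0$, and with all other rows orthogonal to $e_1,e_2$. By isotropy, the circle $\Gamma=\{W_*R_\varphi^T\}$ consists of zeros of $f_0$.
- The state is *regular* if the resulting zero eigenvalue of $Df_0(W_*)$ is algebraically simple and all other eigenvalues have negative real part.
- Its *basin* is the set of initial weights from which the mean flow converges to $\Gamma$.

If the leading unit eigenvectors are an equilibrium of the averaged rule under $\mu_{\delta,0}$ for all small $\delta$, then $[I\,|\,0]$ is balanced by continuity. Regularity says that rotation is the only mode that fails to decay exponentially at the tie.

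To measure success, put $v_j=W_{j1}+iW_{j2}$ and define

$$H(W)=\frac12\sum_{j=1}^2\frac{v_j^4}{\max(|v_j|,r/2)^4},\qquad A(W,\alpha)=\operatorname{Re}\big(e^{-4i\alpha}H(W)\big).\tag{3}$$

Near $\Gamma$, the *alignment* $A$ equals 1 when $w_1,w_2$ lie along the two leading axes, in either order and with any signs. Its mean is 0 for weights that are independent of $\alpha$.

**THEOREM 1.** *Let $F$ be smooth, isotropic and symmetric, and let $W_0$ lie in the basin of a regular balanced state. For inputs from $\mu_{\delta,\alpha}$ with $\alpha$ uniform, for every $N$, and for every deterministic schedule with $\bar\eta\le(\log\delta)^{-2}$,*

$$|E\,A(W_N,\alpha)|\le C\delta^2N^{2/3}+o(1)\qquad(\delta\to0).$$

*The constant $C$ and the term $o(1)$ do not depend on $N$ or on the schedule. In particular, any fixed positive mean alignment requires $N=\Omega(\delta^{-3})$.*

The proof occupies the next three subsections. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\delta$, $\alpha$, $N$ or the schedule.

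### 2.2. The Phase and the Fast Variables

We first use only isotropy and regularity. Let $Z$ be the Frobenius orthogonal complement of the tangent to $\Gamma$ at $W_*$. Each $W$ near $\Gamma$ is uniquely $(W_*+z)R_\vartheta^T$, with $z\in Z$ small and $\vartheta$ taken modulo $2\pi$. The mean flow becomes

$$\dot z=b(z),\qquad\dot\vartheta=\omega(z),\qquad b(0)=0,\quad\omega(0)=0.$$

All eigenvalues of $B=Db(0)$ have negative real part. Give $Z$ the Hilbert norm $|z|^2=\int_0^\infty\|e^{\tau B}z\|^2d\tau$. For a small fixed $\rho$,

$$\langle v,Db(z)v\rangle\le-c|v|^2\qquad(|z|\le2\rho).\tag{4}$$

Thus $z(\tau)$ decays exponentially. So do all its derivatives with respect to $z(0)$, by induction on the variational equations. Consequently the *phase*

$$\psi=\vartheta+\int_0^\infty\omega(z(\tau))\,d\tau$$

is smooth. The mean flow from $W$ converges to $W_*R_{\psi(W)}^T$, and

$$D\psi[f_0]=0,\qquad\psi(WR_\varphi^T)=\psi(W)+\varphi.$$

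We use $(\psi,z)$ as coordinates on the *tube* $|z|\le\rho$. By isotropy, a sufficiently small step with input $x$ has the form

$$\psi'=\psi+\eta\Psi(z,u,\eta),\qquad z'=z+\eta\Phi(z,u,\eta),\qquad u=R_{-\psi}x.\tag{5}$$

The functions $\Psi,\Phi$ are smooth, and

$$E_0\Psi(z,u,0)=0,\qquad E_0\Phi(z,u,0)=b(z).\tag{6}$$

Now suppose that $F$ is symmetric. Let $O$ be a signed permutation of the first two input coordinates, and let $P$ be the same signed permutation of the first two units. The isometry $\sigma_OW=PWO^T$ fixes $W_*$, and $F(\sigma_OW,Ox)=\sigma_OF(W,x)$.

Under $\mu_0$ the polar angle of $(x_1,x_2)$ is uniform and independent of the radius and the other coordinates. Hence $\mu_0$ is $O$-invariant, and $\sigma_O$ commutes with the mean flow. It follows that

$$\psi(\sigma_OW)=(\det O)\,\psi(W).\tag{7}$$

Apply eqn (7) to the two sign changes. It shows that $D\psi(W_*)[V]$ depends only on $V_{12}$ and $V_{21}$. The interchange of $e_1,e_2$ and the normalization along $\Gamma$ then give

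$$D\psi(W_*)[V]=\frac{V_{12}-V_{21}}{2r}.\tag{8}$$

For the quarter turn $J=R_{\pi/2}$, write $\sigma=\sigma_J$. This map commutes with the rotations, acts as $(\psi,z)\mapsto(\psi,\sigma z)$, and preserves $|z|$. We have

$$\Psi(\sigma z,Ju,\eta)=\Psi(z,u,\eta),\qquad\Phi(\sigma z,Ju,\eta)=\sigma\Phi(z,u,\eta),\qquad\chi(Ju)=-\chi(u).\tag{9}$$

The next lemma brings the weights into the tube and keeps them there. It does not require symmetry.

**LEMMA 1.** *Let the inputs lie in a fixed ball, and let their mean field $EF(\cdot,x)$ be $f_0+O(\delta)$ on compact sets.*

*(a) Let $\bar W(\tau)$ be the mean flow from a point $W_0$ of the basin. For fixed $T_0$, the quantity $\max_{\tau_t\le T_0+1}\|W_t-\bar W(\tau_t)\|$ tends to 0 in probability, uniformly as $\delta+\bar\eta\to0$.*

*(b) Suppose $|z_0|\le\rho/4$, and let $t_*$ be the first time at which $|z_t|>\rho/2$. For small $\delta$ and $\bar\eta$,*

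$$\Pr(t_*\le N)\le(N+1)e^{-c/\bar\eta},\qquad E\big[|z_t|^2;\ t<t_*\big]\le C(e^{-c\tau_t}+\bar\eta+\delta^2).$$

*Proof.* For (a), stop the process when it leaves a compact neighbourhood of the trajectory. The martingale part has variance $O(\bar\eta)$, and the accumulated drift and discretization errors are $O(\delta+\bar\eta)$. The inequalities of Doob and Gronwall give the claim.

For (b), let $\Delta=|z_t|^2-|z_{t-1}|^2$. For $t\le t_*$, eqn (4) gives

$$|\Delta|\le C\eta_t,\qquad E[\Delta\mid\text{past}]\le-c\eta_t|z_{t-1}|^2+C\eta_t(\delta^2+\eta_t).$$

Iterating proves the second-moment bound.

If $|z_{t-1}|\ge\rho/8$, the conditional mean of $\Delta$ is at most $-c\eta_t$. Therefore $E[e^{\nu\Delta/\bar\eta}\mid\text{past}]\le1$ for a small constant $\nu>0$. If $|z_{t-1}|<\rho/8$, then $|z_t|\le\rho/4$. Hence

$$e^{\nu|z_t|^2/\bar\eta}-t\,e^{\nu\rho^2/(16\bar\eta)},$$

stopped at $t_*$, is a supermartingale. Markov's inequality gives the exit bound. Q.E.D.

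### 2.3. Symmetry Forces a Short Memory

Let $F$ be symmetric. Choose a smooth cutoff $\zeta(|z|)\in[0,1]$ that equals 1 for $|z|\le\rho/2$ and 0 for $|z|\ge3\rho/4$. Replace $\Phi$ in eqn (5) by $\zeta\Phi+(1-\zeta)b$, and call the result the *confined chain*.

For small $\bar\eta$, eqn (4) shows that this chain never leaves the tube. It agrees with the true chain up to time $t_*$, and it still satisfies eqns (6) and (9).

For complex functions $a(z)$ and $j\in\{0,2,4,6,8\}$, use one confined step at rate $\eta_t$ to define

$$T_t^ja(z)=E_0\big[e^{ij\eta_t\Psi}a(z')\big],\qquad S_t^{j,\pm}a(z)=\tfrac12E_0\big[\chi(u)^{\pm1}e^{ij\eta_t\Psi}a(z')\big].$$

Call $a$ *even* if $a\circ\sigma=a$, and *odd* if $a\circ\sigma=-a$. Let $[a]_k$ be the supremum of $|\partial_v^ka(z)|$ over $|z|\le\rho$ and $|v|=1$. Put $\|a\|_k=[a]_0+\dots+[a]_k$.

**LEMMA 2.** *For small $\bar\eta$ and $1\le k\le3$ the following hold.*

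*(a) $T_t^j$ preserves parity, and $S_t^{j,\pm}$ reverses it.*

*(b) $\|S_t^{j,\pm}a\|_{k-1}\le C\eta_t\|a\|_k$.*

*(c) $\operatorname{Lip}(T_t^0a)\le(1-c\eta_t)\operatorname{Lip}(a)$.*

*(d) $\|T_{s+1}^j\cdots T_t^ja\|_k\le C\|a\|_k$. If $a$ is odd, the bound improves to $Ce^{-c(\tau_t-\tau_s)}\|a\|_k$.*

*Proof.* For (a), substitute $Ju$ for $u$ and use eqn (9).

For (b), note that $E_0\chi^{\pm1}=0$. We may therefore replace $e^{ij\eta\Psi}a(z')$ by $e^{ij\eta\Psi}a(z')-a(z)$. By the mean value theorem, this difference has $C^{k-1}$ norm at most $C\eta\|a\|_k$.

Let $G=D_zz'$. For a unit vector $v$, eqns (4) and (6) give

$$E_0|Gv|^k=1+k\eta\langle v,Db(z)v\rangle+O(\eta^2)\le1-c\eta.$$

Taking $k=1$ and integrating along segments proves (c).

For (d), differentiate $e^{ij\eta\Psi}a(z')$ exactly $k$ times in the direction $v$. There are three kinds of terms.

1. The term $e^{ij\eta\Psi}D^ka(z')[Gv,\dots,Gv]$ contributes at most $(1-c\eta)[a]_k$ in expectation.
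2. The term with all derivatives on the exponential equals $ij\eta\,\partial_v^k\Psi(z,u,0)\,a(z)+O(\eta^2\|a\|_1)$. Its first part has mean zero by eqn (6).
3. Every other term contains a factor $\eta$ and a derivative of $a$ of order between 1 and $k-1$.

Thus

$$[T^ja]_k\le(1-c\eta)[a]_k+C\eta\sum_{1\le l<k}[a]_l+C\eta^2\|a\|_1.$$

Put $\langle a\rangle_k=\sum_{l=1}^k\nu^{l-1}[a]_l$, where $\nu>0$ is a small constant. For small $\eta$ we obtain

$$\langle T^ja\rangle_k\le(1-c\eta)\langle a\rangle_k+C\eta^2[a]_0,\qquad[T^ja]_0\le[a]_0.\tag{10}$$

Iteration proves the first bound in (d).

If $a$ is odd, then $a(0)=0$, so $[a]_0\le\rho\langle a\rangle_k$. The term $C\eta^2[a]_0$ in eqn (10) is then absorbed by the contraction. Since $T^j$ preserves oddness, iteration proves the second bound. Q.E.D.

### 2.4. How Much the Pairs of Samples Can Contribute

Fix $\alpha$. For functions $g$ on the tube, define

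$$\mathcal P_tg(W)=E_0\,g(W'),\qquad\mathcal Q_tg(W)=E_0\big[q(x)g(W')\big],$$

where $W'$ results from one confined step with input $x$. Under $\mu_{\delta,\alpha}$ the transition operator is exactly $\mathcal P_t+\delta\mathcal Q_t$. Since $\chi(x)=e^{2i\psi}\chi(u)$,

$$\mathcal P_t(e^{ij\psi}a)=e^{ij\psi}T_t^ja,\qquad\mathcal Q_t(e^{ij\psi}a)=\sum_\pm e^{\mp2i\alpha}e^{i(j\pm2)\psi}S_t^{j,\pm}a.\tag{11}$$

For a finite Fourier sum in $\psi$, let $\|\cdot\|_k$ denote the sum of the norms of its coefficients.

Put $h_t=\mathcal P_{t+1}\cdots\mathcal P_NH$. These functions do not depend on $\alpha$. In a small enough tube, $H=e^{4i\psi}a(z)$ with $a$ smooth and even. By Lemma 2, each $h_t$ has the same form, and $\|h_t\|_3\le C$.

**LEMMA 3.** *For small $\bar\eta$, every $\alpha$, and every starting point in the tube, the confined chain satisfies*

$$|E\,H(W_N)-h_0(W_0)|\le C(\delta+\delta^2N^{2/3}).$$

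*Proof.* First, we expand the left side exactly. For $s<t$ put

$$K_{s,t}=\mathcal P_{s+1}\cdots\mathcal P_{t-1}\mathcal Q_th_t\quad(s\ge0),\qquad L_{s,t}=\mathcal Q_sK_{s,t}\quad(s\ge1).$$

Then

$$E\,h_t(W_t)-E\,h_{t-1}(W_{t-1})=\delta E\,K_{t-1,t}(W_{t-1}),$$

$$E\,K_{s,t}(W_s)-E\,K_{s-1,t}(W_{s-1})=\delta E\,L_{s,t}(W_{s-1}).$$

Summing both identities gives

$$E\,H(W_N)-h_0(W_0)=\delta\sum_{t=1}^NK_{0,t}(W_0)+\delta^2\sum_{1\le s<t\le N}E\,L_{s,t}(W_{s-1}).\tag{12}$$

The coefficients of $\mathcal Q_th_t$ are odd. Lemma 2 therefore gives

$$\|K_{s,t}\|_2\le C\eta_te^{-c(\tau_t-\tau_s)}\|h_t\|_3,\qquad\|L_{s,t}\|_1\le C\,m_{s,t}\|h_t\|_3,\tag{13}$$

where $m_{s,t}=\eta_s\eta_te^{-c(\tau_t-\tau_s)}$. Comparison with an integral shows that, for every $p$,

$$\sum_{t>p}\eta_te^{-c(\tau_t-\tau_p)}\le C,\qquad\sum_{s\le p}\eta_se^{-c(\tau_p-\tau_s)}\le C.\tag{14}$$

Hence the first term on the right of eqn (12) is $O(\delta)$.

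Second, we pass to the tied input law. Let $g(z)$ be Lipschitz, and put $g_l=T_{l+1}^0\cdots T_s^0g$. Since $E_0q=0$, we have $|\mathcal Q_lg_l|\le C\eta_l\operatorname{Lip}(g_l)$. Telescoping as above, and using Lemma 2(c) and eqn (14), we find

$$|E\,g(z_s)-E_0\,g(z_s)|\le C\delta\operatorname{Lip}(g).$$

Apply this to $\ell_{s,t}(z)=\max_\psi|L_{s,t}(\psi,z)|$, whose Lipschitz constant is at most $Cm_{s,t}$. With $\beta_{s,t}=E_0\,\ell_{s,t}(z_{s-1})$, we obtain

$$|E\,L_{s,t}(W_{s-1})|\le\beta_{s,t}+C\delta\,m_{s,t},\qquad\beta_{s,t}\le Cm_{s,t}.\tag{15}$$

Third, we show that

$$\sum_{s<t}\beta_{s,t}^2\le\frac34.\tag{16}$$

For this step only, run the chain under $\mu_0$ from the same $z_0$ and a uniformly random $\psi_0$. The rotated inputs $R_{-\psi_{t-1}}\xi_t$ are independent, have law $\mu_0$, and are independent of $\psi_0$. Thus the law of $z_{s-1}$ is unchanged, while $\psi_{s-1}$ is uniform and independent of it.

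The function $L_{s,t}$ has only the three Fourier modes $0,4,8$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\beta_{s,t}^2\le3\pi_{s,t},\qquad\text{where }\pi_{s,t}=E_0|L_{s,t}(W_{s-1})|^2.$$

Consider the random variables $Y_{s,t}=L_{s,t}(W_{s-1})\,q(\xi_s)q(\xi_t)$. They are pairwise orthogonal. If two of them have different second indices, the factor $q$ at the larger one has conditional mean zero. If they have the same second index $t$, integrate out $q(\xi_t)^2$, which has mean $1/2$. The factor $q$ at the larger first index then has conditional mean zero.

By its definition, $L_{s,t}(W_{s-1})$ is the conditional expectation of $q(\xi_s)q(\xi_t)H(W_N)$ given the history up to time $s-1$. Hence

$$E_0|Y_{s,t}|^2=\pi_{s,t}/4,\qquad E_0\big[H(W_N)\overline{Y_{s,t}}\big]=\pi_{s,t}.$$

Bessel's inequality and $|H|\le1$ give $4\sum\pi_{s,t}\le1$. This proves eqn (16).

Finally, divide $\{1,\dots,N\}$ into consecutive blocks of length $d=\lceil N^{1/3}\rceil$, the last of which may be shorter. At most $Nd$ pairs lie in a common block. By eqn (16), they contribute at most $\sqrt{Nd}$ to $\sum\beta_{s,t}$.

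Every other pair straddles one of at most $N/d$ block boundaries. For each boundary $p$, eqn (14) gives $\sum_{s\le p<t}m_{s,t}\le C$. Therefore

$$\sum_{s<t}\beta_{s,t}\le\sqrt{Nd}+CN/d\le CN^{2/3}.$$

Since also $\sum m_{s,t}\le CN$, eqns (12) and (15) give the bound $C(\delta+\delta^2N^{2/3}+\delta^3N)$. If $\delta^3N\le1$, the last term is at most the second. If $\delta^3N>1$, the lemma follows from $|H|\le1$. Q.E.D.

*Proof of Theorem 1.* We may assume $N\le\delta^{-4}$, since otherwise the bound is trivial. Choose $T_0$ so that $\bar W(T_0)$ lies in the tube with $|z|\le\rho/8$.

If $\tau_N<T_0$, Lemma 1(a) shows that $H(W_N)$ differs by $o(1)$ in mean from $H(\bar W(\tau_N))$. This number does not depend on $\alpha$, so the mean alignment is $o(1)$.

Otherwise, let $t_0$ be the first index with $\tau_{t_0}\ge T_0$. By Lemma 1(a), $W_{t_0}\to\bar W(T_0)$ in probability, uniformly in $\alpha$. From time $t_0$ on, the true and confined chains agree except with probability at most

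$$o(1)+(\delta^{-4}+1)e^{-c(\log\delta)^2}=o(1).$$

Apply Lemma 3 from time $t_0$, and use the uniform Lipschitz bound on $h_{t_0}$. Uniformly in $\alpha$,

$$\big|E[H(W_N)\mid\alpha]-h_{t_0}(\bar W(T_0))\big|\le C\delta^2N^{2/3}+o(1).$$

The number $h_{t_0}(\bar W(T_0))$ does not depend on $\alpha$. Multiplying by $e^{-4i\alpha}$ and averaging over $\alpha$ proves the theorem. Q.E.D.

## 3. FURTHER STUDIES ON THREE WAYS OF BREAKING THE SYMMETRY

### 3.1. Sigmoid Units: A Fourth-Power Lower Bound

Call a balanced state of a symmetric rule *noisy* if

$$F_{12}(W_*,x)\ne F_{21}(W_*,x)$$

with positive $\mu_0$-probability. At a regular state, eqn (8) shows that a single sample then changes the phase at first order in $\eta$.

**THEOREM 2.** *Under the assumptions of Theorem 1, suppose also that the balanced state is noisy. Then*

$$|E\,A(W_N,\alpha)|\le C\delta^2N^{1/2}+o(1),$$

*so any fixed positive mean alignment requires $N=\Omega(\delta^{-4})$.*

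*Proof.* By eqns (6) and (8), $\Psi(0,u,0)$ has positive variance. Choose $\rho$ so small that the variance of $\Psi(z,u,0)$ is bounded below throughout the tube. For small $\eta$ and some constant $v>0$,

$$|E_0e^{4i\eta\Psi}|\le1-v\eta^2.$$

Expand $a(z')$ about $\bar z=E_0z'$. Since $z'-\bar z=O(\eta)$ has mean zero, $E_0[e^{4i\eta\Psi}(z'-\bar z)]=O(\eta^2)$. Hence

$$[T^4a]_0\le(1-v\eta^2)[a]_0+C\eta^2\langle a\rangle_3.$$

Add a sufficiently small constant multiple $\nu'$ of the first inequality in eqn (10). For small $\eta$ this gives

$$[T^4a]_0+\nu'\langle T^4a\rangle_3\le(1-v\eta^2/2)\big([a]_0+\nu'\langle a\rangle_3\big).$$

Thus $\|h_t\|_3\le Ce^{-cV_t}$, where $V_t=\sum_{l=t+1}^N\eta_l^2$. By eqns (13) and (14), the last term of eqn (12) is at most

$$C\delta^2\sum_t\eta_te^{-cV_t}\le C\delta^2\sqrt N\Big(\sum_t\eta_t^2e^{-2cV_t}\Big)^{1/2}\le C\delta^2\sqrt N.$$

So Lemma 3 holds with $N^{1/2}$ in place of $N^{2/3}$. The remainder of the proof of Theorem 1 applies unchanged. Q.E.D.

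We apply this to Xu's two sigmoid rules, his eqns (19) and (9b). With $y=Wx$ and an activation $s(\cdot)$ applied to each coordinate, they are

$$F=s(y)\big(x-W^Ts(y)\big)^T,\tag{17a}$$

$$F=s(y)\big(x-W^Ts(y)\big)^T+\operatorname{diag}[s'(y)]\,W\big(x-W^Ts(y)\big)x^T.\tag{17b}$$

Both are isotropic, and both are symmetric when $s$ is odd.

**THEOREM 3.** *(a) Let $s$ be smooth, odd, and not linear on any neighbourhood of 0. Suppose that the support of $(x_1,x_2)$ under $\mu_0$ contains a disc about the origin. Then every balanced state of either rule in eqn (17) is noisy. Theorem 2 therefore applies to each regular one.*

*(b) Let $s(y)=\tanh(\beta y)$ with $\beta>0$, and let $n_1=2$. If the inputs are multiplied by a sufficiently small fixed factor, each rule has a regular balanced state.*

*Proof.* For (a), put $g(v)=v-r\,s(rv)$. At $W_*$, the first two coordinates of the reconstruction error are $g(x_1)$ and $g(x_2)$. Substitution gives

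$$r(F_{12}-F_{21})=\begin{cases}x_1g(x_2)-x_2g(x_1)&\text{for eqn (17a)},\\ x_1g(x_2)g'(x_2)-x_2g(x_1)g'(x_1)&\text{for eqn (17b)}.\end{cases}$$

If the state is not noisy, the corresponding expression vanishes on the disc by continuity. In the first case $g(v)=kv$ near 0, for some constant $k$. In the second case $g(v)^2=kv^2$ near 0, and smoothness again makes $g$ linear there. Either conclusion contradicts the assumption on $s$.

For (b), multiply the inputs by $\epsilon$. The field $\epsilon^{-2}f_0$ extends smoothly to $\epsilon=0$. In the variable $V=\sqrt\beta\,W$, its limit is

$$\dot V=\beta\big[V\Sigma_0(I-V^TV)+k(I-VV^T)V\Sigma_0\big],$$

with $k=0$ for eqn (17a) and $k=1$ for eqn (17b).

At $V=[I\,|\,0]$, the Jacobian maps a perturbation $X$ of the leading block to $-\beta(1+k)\lambda(X+X^T)$. It multiplies column $j\ge3$ by $\beta(\lambda_j-\lambda)$. This state is therefore regular.

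The multiples of $[I\,|\,0]$ form the common fixed set of the maps $\sigma_O$, so this line is invariant for every $\epsilon$. The implicit function theorem on the line gives a nearby balanced state. Its zero eigenvalue persists by isotropy, and its other eigenvalues remain in the left half-plane. Q.E.D.

### 3.2. Amplifying Factors: The Statistical Limit

No method can do better than order $\delta^{-2}$. Indeed, the chi-square divergence of $N$ samples of $\mu_{\delta,\alpha}$ from $N$ samples of $\mu_0$ is $(1+\delta^2/2)^N-1$. The mean alignment of any estimator is at most the square root of this number.

Our upper bounds hold for a larger family of inputs than eqn (2). We say that a rule *learns with exponent $p$ from $W_0$* if, for every $\varepsilon>0$ and $M<\infty$, there are constants $\theta,T,\delta_0>0$ and a set of angles $\alpha$ of probability at least $1-\varepsilon$ with the following property.

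> Let $\delta\le\delta_0$, let $\alpha$ belong to this set, and let the inputs have any zero-mean law on $\|x\|\le M$ with covariance $\Sigma_0+\delta\Sigma_1$. Use the constant rate $\eta=\theta\delta$ for $N=\lceil T/(\theta\delta^p)\rceil$ steps. With probability at least $1-\varepsilon$, the matrix $W_N$ is within $\varepsilon$ of one whose rows are the $n_1$ leading unit eigenvectors, up to order and sign.

The rules below are linear in $xx^T$. Their mean field is therefore $f_0+\delta f_1$, where $f_1$ results from replacing $xx^T$ by $\Sigma_1$. Phases are lifted to the real line along each run.

**LEMMA 4.** *Let such a rule have the regular balanced state $[I\,|\,0]$. Let $k\in\{1,2\}$ and $\kappa>0$. Put $\eta=\theta\delta$ with $\theta\le1$, and $h=\eta\delta^k$. Suppose that there is a function $\varphi=\psi+O(\delta)$ whose one-step increments, for $|z|\le\rho/2$, satisfy*

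$$E[\Delta\varphi\mid W]=h\big[\kappa\sin2k(\alpha-\varphi)+O(\theta+\delta+|z|)\big],\qquad|\Delta\varphi|\le C\eta(|z|+\delta)^{k-1}.\tag{18}$$

*Assume that the constants do not depend on $\theta$, and depend on the input law only through $M$ and $\Sigma_0$. Then the rule learns with exponent $k+1$ from every point of the basin.*

*Proof.* By Lemma 1(a), after $O(1/\eta)=o(N)$ steps we have $|z|\le\rho/4$ and $\psi=\psi_\infty+o(1)$, with probability tending to 1. Here $\psi_\infty$ is the limiting phase of the mean flow from $W_0$. Restart the clock there. By Lemma 1(b), the probability of a later exit tends to 0, and $z_N\to0$ in probability.

Consider the equation $\dot\varphi=\kappa\sin2k(\alpha-\varphi)$ with initial value $\psi_\infty$. Exclude a set of angles $\alpha$ of probability $\varepsilon$ around those for which $\psi_\infty$ is an unstable equilibrium. For the remaining angles, a fixed time $T$ brings the solution as close as required to $\alpha+(\pi/k)\mathbb Z$.

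Stop the sums of increments at $t_*$. By Lemma 1(b), the drift errors in eqn (18) have expected absolute sum at most $C_T(\theta+\sqrt\delta)$. For $k=1$, the martingale part has variance at most $CN\eta^2\le C_T\theta$. For $k=2$, its variance is at most

$$C\eta^2\sum_{t<N}\big(e^{-c\eta t}+\eta+\delta^2\big)\le C_T(\theta^2+\delta).$$

By the inequalities of Doob and Gronwall, $\varphi_N$ is as close as required to the solution at time $T$, with as high a probability as required. It suffices to choose first $\theta$ and then $\delta_0$ small enough.

Finally, at $z=0$ and $\psi\in\alpha+(\pi/2)\mathbb Z$, the rows of $W$ are the leading unit eigenvectors up to order and sign. Q.E.D.

Xu's modified Oja rule, his eqn (13), is

$$F=A_myx^T-yy^TA_mW,\qquad A_m=\operatorname{diag}[a_1,\dots,a_{n_1}],\quad a_1>\dots>a_{n_1}>0.\tag{19}$$

The next result is what one expects of an asymmetric rule. We include it so that all the exponents refer to the same model.

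**THEOREM 4.** *For eqn (19), the state $[I\,|\,0]$ is balanced and regular. The rule learns with exponent 2 from every point of its basin.*

*Proof.* Put $\lambda_1=\lambda_2=\lambda$. The state is a zero of $f_0$, and the Jacobian there splits into blocks. It multiplies the entry $(i,i)$ by $-2a_i\lambda_i$, and the entry $(i,j)$ with $j>n_1$ by $a_i(\lambda_j-\lambda_i)$.

For $i<j\le n_1$, the block on the entries $(i,j)$ and $(j,i)$ has

$$\operatorname{tr}=-(a_i-a_j)(\lambda_i-\lambda_j)-a_i\lambda_i-a_j\lambda_j,\qquad\det=(a_i-a_j)(\lambda_i-\lambda_j)(a_i\lambda_i+a_j\lambda_j).$$

All traces are negative. All determinants are positive, except for the zero determinant of the pair $(1,2)$. This proves regularity.

The leading block of $f_1(W_*)$ is the commutator of the leading blocks of $A_m$ and $\Sigma_1$. It is antisymmetric, and hence tangent to $\Gamma$. By isotropy, on $\Gamma$ we have

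$$D\psi[f_1]=\tfrac12\lambda(a_1-a_2)\sin2(\alpha-\psi).$$

Moreover, $E[\Delta\psi\mid W]=\eta\delta\,D\psi[f_1]+O(\eta^2)$ and $\Delta\psi=O(\eta)$. Lemma 4 applies with $k=1$ and $\varphi=\psi$. Q.E.D.

### 3.3. Identical Linear Units: The Cubic Bound Is Attained

Fix $\gamma>1$, and multiply the cross terms of the Oja subspace rule by $\gamma$:

$$\Delta w_i=\eta\,y_i\Big(x-y_iw_i-\gamma\sum_{j\ne i}y_jw_j\Big),\qquad y=Wx.\tag{20}$$

In matrix form,

$$F=yx^T-\gamma\,yy^TW+(\gamma-1)\operatorname{diag}[y_1^2,\dots,y_{n_1}^2]\,W.$$

This rule is smooth, isotropic and symmetric. It is local in Xu's architecture, since each unit needs only its own output and weights, the input, and the top-down reconstruction $W^Ty$. The idea of stabilizing PCA by strong symmetric anti-Hebbian coupling goes back at least to Leen (1991). Our claim concerns the number of samples.

**THEOREM 5.** *For eqn (20) with $\gamma>1$, the state $W_*=[I\,|\,0]$ is balanced and regular. The rule learns with exponent 3 from every point of its basin. Hence the exponent in Theorem 1 cannot be improved.*

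*Proof.* First, we check regularity. For a diagonal covariance, $W_*$ is a zero of the mean field. The linearization at $W_*+V$ is

$$\dot V_{ii}=-2\lambda_iV_{ii},\qquad\dot V_{ij}=(\lambda_j-\lambda_i)V_{ij}\quad(j>n_1),$$

$$\dot V_{ij}=(\lambda_j-\lambda_i)V_{ij}-\gamma(\lambda_jV_{ij}+\lambda_iV_{ji})\quad(i\ne j,\ j\le n_1).\tag{21}$$

Each pair block has trace $-\gamma(\lambda_i+\lambda_j)$ and determinant $(\gamma-1)(\lambda_i-\lambda_j)^2$. At $\Sigma_0$, this proves regularity.

Second, we show that on $\Gamma$ a single sample leaves the phase unchanged to second order. That is, for every $x$,

$$D\psi[F]=0,\qquad D^2\psi[F,F]=0\qquad\text{on }\Gamma.\tag{22}$$

By isotropy it suffices to work at $W_*$. There $F_{12}=F_{21}=(1-\gamma)x_1x_2$, so eqn (8) gives the first identity.

Let $X$ be the matrix with $X_{12}=X_{21}=1$ and all other entries zero. The map $\sigma_O$ for the interchange of $e_1,e_2$ fixes $W_*+\epsilon X$. By eqn (7) and continuity,

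$$\psi(W_*+\epsilon X)=0\quad\text{for small }\epsilon.\tag{23}$$

Now put $Q(x)=D^2\psi(W_*)[F(W_*,x),F(W_*,x)]$. This is a homogeneous quartic polynomial. By eqn (7), it is odd in $x_1$, odd in $x_2$, and antisymmetric under their interchange. It is therefore divisible by $x_1x_2(x_1^2-x_2^2)$, and so is a constant multiple of that polynomial.

For $x$ in the leading plane, $F(W_*,x)=(1-\gamma)x_1x_2X$. By eqn (23), $Q$ vanishes on that plane. The constant is therefore zero, which proves eqn (22).

Third, we correct the phase. For a smooth function $g$ on the tube that vanishes on $\Gamma$, define

$$\mathcal Ug(\psi,z)=\int_0^\infty g(\psi,z(\tau))\,d\tau,$$

where $z(\tau)$ follows the mean flow from $z$. By the exponential decay established in Section 2.2, $\mathcal Ug$ is smooth, and $D(\mathcal Ug)[f_0]=-g$.

By eqn (22), both $g_1=D\psi[f_1]$ and $g_2=\frac12E\,D^2\psi[F,F]$ vanish on $\Gamma$. Their derivatives are bounded uniformly over the admitted input laws. Put

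$$p_1=\mathcal Ug_1,\qquad p_2=\mathcal Ug_2,\qquad\varphi=\psi+\delta p_1+\eta p_2.$$

Since $\eta\le\delta$, Taylor's formula gives

$$\begin{aligned}E[\Delta\varphi\mid W]&=\eta\big(\delta g_1-\delta g_1+\delta^2Dp_1[f_1]-\eta g_2\big)+\eta^2g_2+O(\eta^2\delta)\\&=\eta\delta^2\big(Dp_1[f_1]+O(\theta)\big).\end{aligned}\tag{24}$$

Also $D\psi[F]=O(|z|)$ by eqn (22). Hence $|\Delta\varphi|\le C\eta(|z|+\delta)$.

Finally, we compute $Dp_1[f_1]$ on $\Gamma$. Rotate the point of phase $\psi$ to $W_*$. The leading block of $\Sigma_1$ then has diagonal entries $m_1,-m_1$ and off-diagonal entries $m_2$, where

$$m_1=\tfrac\lambda2\cos2(\alpha-\psi),\qquad m_2=\tfrac\lambda2\sin2(\alpha-\psi).$$

At $W_*$ we have

$$f_1=-(\gamma-1)m_2X,\qquad Df_0[X]=-2\gamma\lambda X.$$

By eqn (23), $D^2\psi[X,f_1]=0$, so $Dg_1[X]=D\psi\big[Df_1[X]\big]$. The off-diagonal part of $\Sigma_1$ contributes a symmetric leading block to $Df_1[X]$, because all the blocks involved are combinations of $I$ and $X$. By eqn (8), this contribution does not affect the phase.

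By eqn (21), the diagonal part contributes $-2m_1$ to the entry $(1,2)$ and $2m_1$ to the entry $(2,1)$. Thus $Dg_1[X]=-2m_1$.

Differentiate the identity $Dp_1[f_0]=-g_1$ at $W_*$ in the direction $X$. The result is $Dp_1[X]=-m_1/(\gamma\lambda)$. Therefore, on $\Gamma$,

$$Dp_1[f_1]=\frac{(\gamma-1)m_1m_2}{\gamma\lambda}=\frac{(\gamma-1)\lambda}{8\gamma}\sin4(\alpha-\psi).$$

Off $\Gamma$ the error is $O(|z|)$, and replacing $\psi$ by $\varphi$ costs $O(\delta)$. Together with eqn (24), this verifies eqn (18) with $k=2$. Lemma 4 completes the proof. Q.E.D.

We add three remarks on the scope of these results.

1. For $n_0=n_1=2$, Theorems 1 and 5 apply to eqn (20) from every nonsingular $W_0$, after reversing the sign of one unit if necessary. To see this, put $G=WW^T$. The mean flow is gradient descent on the coercive polynomial
$$\tfrac\lambda4\big[(G_{11}-1)^2+(G_{22}-1)^2+2\gamma G_{12}^2\big].$$
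Bounded trajectories of an analytic gradient flow converge (Łojasiewicz, 1984). At a singular equilibrium,
$$\operatorname{tr}G=G_{11}^2+G_{22}^2+2\gamma G_{12}^2\ge(\operatorname{tr}G)^2,$$
so $\operatorname{tr}G\le1$. Since $\frac d{d\tau}\log|\det W|=\lambda(2-\operatorname{tr}G)$, a nonsingular trajectory cannot converge to such a point. Every nonsingular equilibrium has $G=I$.

2. The restriction $\bar\eta\le(\log\delta)^{-2}$ serves only to bring the weights into the tube and keep them there. Lemma 3 holds for the confined chain at all rates below a fixed constant.

3. Some restriction on the learner is unavoidable, since one can store the sample covariance and diagonalize it. We make no claim for rules with extra memory, a second learning-rate schedule, data-dependent rates, or nonsmooth competition. Nor do we cover equilibria that are not regular, or in which the two tied units acquire different lengths.

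## 4. CONCLUSIONS

We have determined the sample cost of separating two close principal components with identical units. The result holds for smooth isotropic rules with a single deterministic schedule of small rates, started in the basin of a regular balanced state. In this class, order $\delta^{-3}$ samples are necessary, and the Oja subspace rule with strengthened cross terms shows that they suffice for any fixed accuracy.

Xu's two modifications lie on opposite sides of this bound. With unequal amplifying factors, the Oja rule attains the statistical order $\delta^{-2}$. With a common sigmoid, the LMSER and Oja rules need at least order $\delta^{-4}$ on the inputs of Theorem 3. Within the class studied here, the sigmoid can therefore be improved upon by at least a factor $1/\delta$, but a further factor $1/\delta$ separates every symmetric rule from the asymmetric one.
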